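\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sH}{\mathcal{H}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\pib}{\pi_\beta}
\newcommand{\pii}{\pi_I}
\newcommand{\Nmin}{N_\wedge}

\title{The Memory Cost of Finite-History MDPs\\ in Safe Policy Improvement for POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory is needed for \emph{safe policy improvement} in a partially observable Markov decision process (POMDP).
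Sim\~ao, Suilen, and Jansen (2023) assume that the histories of the POMDP fall into finitely many stochastic bisimulation classes, and use these classes as the nodes of a finite-state controller (FSC).
Bisimulation fixes the probability of each next class, but not which observation leads to it, so such an FSC need not exist.
We show that a POMDP with $n$ hidden states and $c$ classes always has an optimal FSC with $c^{n-1}+1$ nodes.
The exponent is asymptotically optimal when $2\le c=o(n)$, and it is optimal within a factor $2+o(1)$ for every $c\ge2$.
These lower bounds hold even if every history is bisimilar to a history of length one.
With four classes and a long horizon, the SPIBB algorithm can need $2^{\Omega(n)}$ nodes and samples to obtain any constant fraction of the possible improvement over the uniform policy, whatever memory structure it is given.
A three-state example shows that the published safety guarantee fails under this assumption, even with unlimited data.
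Finally, if bisimilarity is relaxed to a small bisimulation distance, no memory bound independent of the horizon remains.
\end{abstract}

\section{Introduction}

Offline reinforcement learning computes a policy from a fixed log of interactions.
In \emph{safe policy improvement} (SPI), the new policy should, with high probability, lose little or nothing against the \emph{behavior policy} that produced the log \citep{thomas}.
A standard method for Markov decision processes (MDPs) is SPI with baseline bootstrapping \citep[SPIBB;][]{laroche}.
It changes the behavior policy only at state-action pairs that are frequent in the data.

\citet{ssj} carry SPIBB over to POMDPs.
They assume that every history is bisimilar, in the sense of \citet{givan}, to a history of length at most $k$.
The histories then fall into finitely many classes, which form the \emph{finite-history MDP}.
They identify the classes with the nodes of an FSC and run SPIBB on pairs of a node and an observation.
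Memory and data requirements thus appear to be governed by the number of classes.

This identification needs the next class to be a function of the current class, the action, and the next observation.
Bisimulation only provides its distribution.
For example, let the observations $z_1,z_2,\dots$ be fair bits, set $z_t=0$ for $t\le0$, and reward the agent for playing $z_t\oplus z_{t-L}$.
There are two classes, one for each correct action, and the next class is always a fair coin flip.
Yet the agent must store $L$ bits to know its class.
So the number of classes does not bound the memory.
Since a POMDP may reach infinitely many beliefs, it is not even evident that finite memory suffices.

\paragraph{Our approach.}
We bound the memory in terms of the number $c$ of classes and the number $n$ of hidden states.
A dimension argument shows that $c^{n-1}+1$ nodes suffice for an optimal FSC, for every discount factor (Theorem~\ref{thm:upper}).
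Conversely, we store a sequence of codewords in the belief and query it in a way that bisimulation cannot see.
This forces $c^{(1-o(1))n}$ nodes when $2\le c=o(n)$, and $c^{n/2-4\sqrt n}$ nodes for every $c\ge2$, already with $k=1$ (Theorem~\ref{thm:lower}).
For fixed $c$, it forces $c^{(1-\varepsilon)n}$ nodes even for near-optimal control with fixed action and observation sets.

\paragraph{Consequences for SPI.}
We obtain three limits on the approach.
First, a POMDP with four classes and a long horizon forces SPIBB to use exponentially many nodes and samples before it gains any constant fraction of the possible improvement over the uniform policy (Corollary~\ref{cor:data}).
Second, the safety guarantee of \citet[Corollary~1]{ssj} fails in a POMDP with three states and a single class (Proposition~\ref{prop:unsafe}).
Third, they propose to relax bisimilarity to a metric.
For every fixed positive distance, the memory needed can then grow without bound as the horizon grows (Theorem~\ref{thm:metric}).

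\section{Background}

We write $[l:m]$ for $\{l,\dots,m\}$ and $\one$ for the all-ones column vector.
Entropy is denoted by $\Ent$ and the binary entropy function by $\Ent_2$.
Logarithms have base two unless indicated otherwise.

\subsection{POMDPs, Histories, and FSCs}

A POMDP $\langle S,A,T,R,\gamma,Z,O\rangle$ has finite sets of states, actions, and observations, transition probabilities $T(s'\mid s,a)$, observation probabilities $O(z\mid s',a)$, rewards $R(s,a)\in[-1,1]$, and a discount factor $\gamma\in(0,1)$.
We call $1/(1-\gamma)$ the \emph{horizon}.
The first state and observation have a fixed joint distribution.
In our examples, $O$ ignores the action and also generates the first observation.

A \emph{history} is a sequence $h\in(Z\times A)^*\times Z$, and its length is its number of observations.
It is \emph{feasible} if it has positive probability under some policy.
Let $\sH$ be the set of feasible histories, and let the row vector $b_h$ be the belief after $h\in\sH$.
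With the matrices $M_{az}(s,s')=T(s'\mid s,a)\,O(z\mid s',a)$, the \emph{history MDP} on $\sH$ is given by
\[
R_\sH(h,a)=b_hR(\cdot,a),\qquad T_\sH(haz\mid h,a)=b_hM_{az}\one .
\]
A policy $\pi$ maps histories to distributions over actions.
Its \emph{performance} is $\rho(\pi)=\E\sum_{t\ge1}\gamma^{t-1}r_t$, and $\rho^*$ is the optimal performance.
For a suboptimal behavior policy $\pib$, we follow \citet{ssj} in using the \emph{normalized improvement}
\[
\bar\rho(\pi)=\frac{\rho(\pi)-\rho(\pib)}{\rho^*-\rho(\pib)} .
\]

\begin{definition}[Finite-state controller]
An FSC $\langle\sN,q^0,\psi,\eta\rangle$ has a finite set $\sN$ of nodes and starts in $q^0$.
In node $q$, on observation $z$, it plays $a\sim\psi(\cdot\mid q,z)$ and moves to $\eta(q,z,a)$.
A $\kappa$-FSC has at most $\kappa$ nodes.
\end{definition}

All our lower bounds remain valid if the memory update $\eta$ is randomized.

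\subsection{The Finite-History MDP}

\begin{definition}[Bisimulation]\label{def:bisim}
An equivalence relation on $\sH$ is a \emph{bisimulation} if all related histories $h,h'$ satisfy
\[
R_\sH(h,a)=R_\sH(h',a)\quad\text{and}\quad T_\sH(C\mid h,a)=T_\sH(C\mid h',a)
\]
for every action $a$ and every equivalence class $C$.
The coarsest bisimulation is denoted by $\sim$.
The \emph{classes} of the POMDP are the classes of $\sim$.
\end{definition}

This is the notion of \citet{givan}, which \citet{ssj} invoke.%
\footnote{Their Definition~5 displays the transition condition for single successors instead of classes. A history has only one predecessor, so that condition, read literally, would never relate two distinct histories.}
Their Assumption~1 is the following.

\begin{assumption}[Finite histories suffice]\label{asm}
Every history is bisimilar to a history of length at most~$k$.
\end{assumption}

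The assumption holds for some $k$ exactly when the number of classes is finite.
The classes then form a finite MDP, the \emph{finite-history MDP}.
Its optimal value function, lifted to $\sH$, solves the Bellman optimality equation of the history MDP.
Hence some optimal policy is a deterministic function of the class.

\subsection{SPIBB with Finite-State Controllers}

Let $\pib$ be an FSC, and consider a dataset of its trajectories.
The algorithm of \citet{ssj} treats the pairs $\langle q,z\rangle\in\sN\times Z$ as states and estimates an MDP $\tilde M$ by maximum likelihood.
It returns a policy $\pii$ that is optimal in $\tilde M$ subject to one constraint: $\pii(a\mid q,z)=\pib(a\mid q,z)$ whenever $(q,z,a)$ occurs at most $\Nmin$ times in the data.
Let $V_{\max}$ bound the absolute performance.
Their Corollary~1 states that under Assumption~\ref{asm}, with probability $1-\delta$, we have $\rho(\pii)\ge\rho(\pib)-\zeta$ for
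\begin{equation}\label{eq:zeta}
\zeta=\frac{4V_{\max}}{1-\gamma}\sqrt{\frac{2}{\Nmin}\ln\frac{2|\sN\times Z||A|2^{|Z|}}{\delta}}-\rho(\pii,\tilde M)+\rho(\pib,\tilde M).
\end{equation}

\section{Memory Bounds for Finite-History MDPs}

\paragraph{Formal problem statement.}
Let $K(n,c)$ be the least $\kappa$ such that every POMDP with at most $n$ states and at most $c$ classes has an optimal $\kappa$-FSC.
The actions, observations, and discount factor are unrestricted.
If classes could serve as nodes, we would have $K(n,c)\le c+1$.
Our goal is to find the actual growth of $K$.

\subsection{From Classes to Memory Nodes}

Histories may share a node if no continuation sends them to different classes.

\begin{definition}[Compatible histories]
A set $G\subseteq\sH$ is \emph{compatible} if $hw\sim h'w$ for all $h,h'\in G$ and all $w\in(A\times Z)^*$ such that $hw$ and $h'w$ are both feasible.
\end{definition}

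\begin{theorem}[Upper bound]\label{thm:upper}
A POMDP with $n$ states and $c<\infty$ classes has an optimal deterministic FSC with at most $c^{n-1}+1$ nodes.
It also has a memory update with at most $|A|c^{n-1}+1$ nodes under which the current node and observation determine the class, whatever actions are played.
\end{theorem}

The difficulty is that bisimilarity is not a linear condition on beliefs, because the set of observations that lead into a class varies with the history.
Given an incompatible set of histories, we therefore take the first stage of partition refinement at which some continuation separates two of them.
At that stage, the relevant sets of observations are still common to all the histories, and the separating condition is linear.
It splits the set into at most $c$ parts, each spanning a smaller space of beliefs.
This can happen at most $n-1$ times in succession.
Appendix~\ref{app:upper} has the full proof.

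Theorem~\ref{thm:upper} confirms the conclusion of \citet[Theorem~1]{ssj} that Assumption~\ref{asm} yields an optimal policy with finite memory.
We show next that its exponential size cannot be avoided.

\subsection{A Matching Lower Bound}

\begin{definition}[Balanced code]
A \emph{balanced code} with $c\ge2$ values is a finite matrix $f\colon X\times Y\to\R$ with exactly $c$ distinct entries and $|X|\ge2$, whose rows are distinct rearrangements of one another.
\end{definition}

The answer $f(x,y)$ to a uniformly random query $y$ has the same distribution for every $x$.
Bisimulation therefore cannot tell the rows apart, although answering all queries requires knowing $x$.

\begin{lemma}[Delay line]\label{lem:delay}
Let $f$ be a balanced code with $c$ values and rank $d$.
There is $\xi>0$, depending only on $f$, such that for every $L\ge1$ some POMDP has the following properties.
\begin{enumerate}
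\item It has $(d+1)(L+2)$ states, $c$ actions, $|X||Y|$ observations, and horizon $4L$.
\item It has exactly $c$ classes and satisfies Assumption~\ref{asm} with $k=1$.
\item Every FSC with at most $(|X|/4)^L$ nodes has $\bar\rho\le1-\xi$, for every suboptimal behavior policy.
\end{enumerate}
\end{lemma}

At step $t$ the agent sees a random pair $(x_t,y_t)$ and is scored on its prediction of $f(x_{t-L},y_t)$.
The hidden state does not hold the last $L$ rows.
It holds one of $d+1$ tokens at an unknown position on a ring.
Given the position, the distribution of the token encodes one row, so the \emph{belief} holds all $L$ rows.
It remains to find balanced codes with many rows and small rank.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n\ge1$ and $c\ge2$,
\[
c^{\,n/2-4\sqrt n}\le K(n,c)\le c^{\,n-1}+1 .
\]
If $2\le c=o(n)$ as $n\to\infty$, then $K(n,c)=c^{(1-o(1))n}$.
Both lower bounds are attained with $k=1$.

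Moreover, for fixed $c\ge2$ and $\varepsilon\in(0,1)$ there are sets $A$ and $Z$ and a constant $\xi>0$ with the following property.
For all large $n$, some POMDP over $A$ and $Z$ has at most $n$ states, $c$ classes, $k=1$, and horizon at most $4n$, and every FSC with at most $c^{(1-\varepsilon)n}$ nodes has $\bar\rho\le1-\xi$ in it.
\end{theorem}

Lemma~\ref{lem:delay} and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app:lower}.

\section{Limits of Safe Policy Improvement}

\subsection{Improvement Needs Exponential Memory and Data}

Theorem~\ref{thm:lower} leaves open that a small controller obtains most of the improvement.
The next example excludes this, with a smaller exponent.
A machine shows a random bit at each step and raises an alarm at random times.
At an alarm, the correct repair depends on the current bit and on the bit shown $L$ steps earlier.
A wrong repair destroys the machine.

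\begin{theorem}[All-or-nothing memory]\label{thm:alarm}
For every $L\ge1$ and $\gamma\in(0,1)$, there is a POMDP with $2L+6$ states, two actions, five observations, rewards in $\{0,1\}$, and four classes, which satisfies Assumption~\ref{asm} with $k=2$ and has the following properties.
\begin{enumerate}
\item An FSC with $2^{L+1}-1$ nodes attains $\rho^*=1/(1-\gamma)$.
\item Let $\pi$ be an FSC of any size that plays uniformly at random outside a set of $m<2^L-1$ nodes.
Then $\rho(\pi)\le74L/\alpha$, where $\alpha\in(0,\frac12]$ solves $\Ent_2(\alpha)=1-\log(m+1)/L$.
\end{enumerate}
\end{theorem}

The second bound does not depend on $\gamma$.
As the horizon grows, controllers with fewer than $2^L-1$ nodes thus earn a vanishing fraction of the optimum, while about twice as many nodes earn all of it.
The proof is in Appendix~\ref{app:alarm}.
Since the theorem counts only the nodes at which the policy is changed, it also bounds the data.

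\begin{corollary}[Data needed by SPIBB]\label{cor:data}
In the POMDP of Theorem~\ref{thm:alarm}, let $\pib$ be the uniform policy, equipped with any memory update of any size.
For every $\Nmin\ge0$ and every dataset with at most $2^{L/2}-1$ steps, SPIBB returns a policy with $\bar\rho(\pii)\le740L(1-\gamma)$.
The same bound holds for every FSC with at most $2^{L/2}-1$ nodes.
\end{corollary}

\begin{proof}
SPIBB keeps the uniform policy at every node that does not occur in the data.
So $m+1\le2^{L/2}$ in both cases, and $\Ent_2(\alpha)\ge\frac12$ gives $\alpha>\frac1{10}$.
Finally, $\rho(\pib)\ge0$ implies $\bar\rho(\pi)\le\rho(\pi)/\rho^*$.
\end{proof}

The finite-history MDP of this example has only eight state-action pairs.
The exponential cost comes from recognizing the current class.

\subsection{The Safety Guarantee Fails with a Single Class}

Recognizing the class is also not enough to make SPIBB safe.
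When there is one class, a one-node FSC represents it exactly.

\begin{proposition}[Unsafe improvement]\label{prop:unsafe}
For every $\gamma\in(0,1)$, there are a POMDP with three states and one class and a one-node behavior FSC with the following property.
Fix $\Nmin$, and collect independent trajectories with a fixed number $\ell\ge3$ of transitions each.
With probability tending to one as the number of trajectories grows, SPIBB returns a policy with
\[
\rho(\pii)\le\rho(\pib)-\frac1{1-\gamma}+5 .
\]
\end{proposition}

The last two terms of \eqref{eq:zeta} have a nonpositive sum, and the first tends to zero as $\Nmin$ grows.
For $\gamma>4/5$, the proposition therefore contradicts that guarantee.
The reason is that the constraint of SPIBB depends on the observation, and Assumption~\ref{asm} does not make the pairs $\langle q,z\rangle$ Markovian.
In the example, the new policy drives the system to an observation at which the constraint enforces a bad action.
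Appendix~\ref{app:unsafe} gives the details.

\subsection{Relaxing Bisimilarity to a Metric}

\citet{ssj} suggest replacing bisimilarity by the distance of \citet{ferns}.
Up to scaling, this is the limit $D$ of the iteration that starts at $D_0=0$ and sets
\[
D_{j+1}(h,h')=\max_a\Big(|R_\sH(h,a)-R_\sH(h',a)|+\gamma\min\E\,D_j(g,g')\Big),
\]
where the minimum ranges over couplings of $g\sim T_\sH(\cdot\mid h,a)$ and $g'\sim T_\sH(\cdot\mid h',a)$.
The bound of Theorem~\ref{thm:upper} is independent of the horizon.
This feature is lost at every positive distance.

\begin{theorem}[Approximate bisimilarity]\label{thm:metric}
For every $\varepsilon\in(0,\frac12)$ and $\kappa\ge1$, there is a POMDP with nine states, two actions, $O(1/\varepsilon)$ observations, horizon $O(\kappa^2/\varepsilon^4)$, and all returns in $[-1,1]$, such that:
\begin{enumerate}
\item every history is within distance $\varepsilon$ of a history of length at most two;
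\item $\rho^*\ge1-\varepsilon$, the uniform policy has performance $0$, and every $\kappa$-FSC has performance at most $\varepsilon$.
\end{enumerate}
\end{theorem}

The example is a Tiger problem with very weak signals and a long, forced listening phase.
From any belief, the agent will almost surely end up nearly certain.
A final random relabeling of the doors hides from the metric which door that belief favors.
A small FSC cannot accumulate the evidence, as first shown by \citet{hellman}.
The proof is in Appendix~\ref{app:metric}.

\subsection{Analysis}

\paragraph{Equal observation probabilities do not help.}
In the examples of Theorems~\ref{thm:lower} and~\ref{thm:alarm}, bisimilar histories also have the same distribution of the next observation under each action.
Adding this condition to Definition~\ref{def:bisim} leaves both lower bounds intact.

\paragraph{A stronger equivalence moves the cost into the quotient.}
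One may further require that related histories stay related after appending the same feasible pair $az$.
The resulting classes can be updated recursively, and the pairs of a class and an observation form an MDP.
They then yield an optimal FSC with only one extra node.
Our lower bounds therefore apply, up to that node, to the number of these finer classes.

\section{Related Work}

\citet{wienhoeft} and \citet{engelen} revisit the admissible loss of SPIBB.
The latter also treat abstracted observations, given black-box access to the abstraction and a behavior policy defined on abstract states.
Our bounds measure the memory needed to implement such a black box for histories.
Proposition~\ref{prop:unsafe} is outside their setting, because its behavior policy distinguishes bisimilar histories.

The qualitative difference between a statistic that predicts itself and one that can be updated recursively is known.
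It appears in work on belief bisimulation \citep{castro}, information states \citep{subramanian}, and self-predictive representations \citep{ni}.
To our knowledge, the number of nodes needed to pass from a finite statistic of the first kind to one of the second had not been determined.

Exponential memory is known to be necessary for qualitative objectives in general POMDPs \citep{chatterjee}, and \citet{kutay} bound the loss of controllers with limited memory from below.
Our lower bounds concern POMDPs whose history MDP has a very small quotient.
The upper bound resembles the theorem of \citet{rabin} on isolated cut points, which also has exponent $n-1$.
That bound depends on a numerical gap and involves no Bayesian conditioning, while ours needs no gap.

Several of our tools are classical.
Compatible sets come from \citet{paull}, and \citet{li} use them to study the memory needed for imitation.
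Finite unions of subspaces play a similar role for weighted automata \citep{bell}.
Our entropy estimates are those used for random access codes \citep{nayak}.
The controller bound in Theorem~\ref{thm:metric} follows \citet{hellman} and \citet{leighton}.

\section{Conclusions}

A POMDP with $n$ states and $c$ bisimulation classes has an optimal controller with $c^{n-1}+1$ nodes, and the exponent is asymptotically optimal for $2\le c=o(n)$.
A small finite-history MDP therefore guarantees neither a small controller nor a small dataset for SPIBB, and by itself it does not make SPIBB safe.
When $c$ is much larger than $n$, our bounds place the exponent between about $n/2$ and $n$.
We leave its value in that regime open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $w=a_1z_1\cdots a_jz_j$, let $M_w=M_{a_1z_1}\cdots M_{a_jz_j}$.
If $hw$ is feasible, then $b_{hw}=b_hM_w/(b_hM_w\one)$.
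Otherwise $b_hM_w=0$, because this vector is nonnegative and sums to zero.
For $G\subseteq\sH$, let $G_w$ be the set of $h\in G$ such that $hw$ is feasible, and let $\dim G$ be the dimension of the linear span of $\{b_h:h\in G\}$.

\begin{lemma}[Linear witness]\label{lem:witness}
If $G$ is not compatible, there are a word $w$ and a vector $v\in\R^S$ such that $h\mapsto b_{hw}v$ is not constant on $G_w$, and its value on $G_w$ depends only on the class of $hw$.
\end{lemma}

\begin{proof}
Let $\sim_0$ relate all histories.
Let $\sim_{j+1}$ relate two histories if, under every action, they have the same reward and the same probability of entering each $\sim_j$-class.
By induction, ${\sim}\subseteq{\sim_{j+1}}\subseteq{\sim_j}$.
As $\sim$ has finitely many classes, the sequence stabilizes.
Its limit is a bisimulation and hence equals $\sim$.

Since $G$ is not compatible, there is a least $j\ge0$ such that $hw\not\sim_{j+1}h'w$ for some word $w$ and some $h,h'\in G_w$.
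Fix such $w,h,h'$.
If the rewards of $hw$ and $h'w$ differ for some action $a$, take $v=R(\cdot,a)$.

Otherwise, $T_\sH(B\mid hw,a)\ne T_\sH(B\mid h'w,a)$ for some action $a$ and some $\sim_j$-class $B$.
Fix an observation $z$.
By minimality of $j$, applied to the word $waz$, all feasible histories $gwaz$ with $g\in G$ lie in one $\sim_j$-class.
Let $Z_B$ be the set of $z$ for which such histories exist and lie in $B$, and set $v=\sum_{z\in Z_B}M_{az}\one$.
Then
\[
b_{gw}v=T_\sH(B\mid gw,a)\qquad\text{for every }g\in G_w .
\]
This value differs for $h$ and $h'$.
It depends only on the class of $gw$, because $B$ is a union of classes.
\end{proof}

\begin{lemma}[Covering the compatible sets]\label{lem:cover}
For every nonempty $G\subseteq\sH$, there is a family of at most $c^{\dim G-1}$ nonempty compatible sets such that each compatible subset of $G$ is contained in one of them.
\end{lemma}

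\begin{proof}
We use induction on $\dim G$, which is at least one.
If $G$ is compatible, take $\{G\}$.
Otherwise take $w$ and $v$ from Lemma~\ref{lem:witness}.
For each class $C$ that contains some $hw$ with $h\in G_w$, let $\lambda_C$ be the corresponding value of $b_{hw}v$, and set
\[
G^C=\{h\in G: hw\text{ is infeasible or }hw\in C\}.
\]
The linear functional $b\mapsto bM_w(v-\lambda_C\one)$ vanishes on the beliefs of $G^C$.
It does not vanish on all beliefs of $G$, since $b_{hw}v$ is not constant on $G_w$.
Thus $1\le\dim G^C<\dim G$.
In particular, this case cannot occur when $\dim G=1$.

Every compatible subset of $G$ lies in some $G^C$.
There are at most $c$ such sets, and the induction hypothesis gives a family of size at most $c^{\dim G-2}$ for each.
Take the union of these families.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:cover} with $G=\sH$ gives a family $\sF$ with $|\sF|\le c^{n-1}$.
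Each member lies within one class, as compatibility includes the empty word.
For $F\in\sF$, the set of feasible histories $haz$ with $h\in F$ is compatible.
Choose a member $\mathrm{next}(F,a,z)\in\sF$ that contains it.
For each feasible first observation $z$, choose a member $\mathrm{first}(z)$ that contains the history $z$.
By induction, applying $\mathrm{first}$ and then $\mathrm{next}$ along any feasible history $h$ yields a member that contains $h$.

To track the class, use an initial node and one node for each pair of the previous member and the previous action.
This takes $|A||\sF|+1$ nodes.
Now fix an optimal policy that is a deterministic function of the class.
Under this policy the previous action is determined by the previous member, so $|\sF|+1$ nodes suffice.
\end{proof}

\section{Proofs of Lemma~\ref{lem:delay} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
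The rows of $f$ lie in the interior of a simplex in their $d$-dimensional span.
So there are $g_0,\dots,g_d\in\R^Y$ and strictly positive distributions $p(\cdot\mid x)$ on $[0:d]$ with
\[
f(x,y)=\sum_{i=0}^d p(i\mid x)\,g_i(y).
\]
Apply one increasing affine map to all entries of $f$ and of the $g_i$, so that they lie in $(0,1)$.
This preserves the identity and the balance of $f$.
Define a distribution $P$ on $X\times[0:d]$ and distributions $Q_i$ on $Y\times\{0,1\}$ by
\[
P(x,i)=\frac{p(i\mid x)}{|X|},\qquad Q_i(y,1)=\frac{g_i(y)}{|Y|},\qquad Q_i(y,0)=\frac{1-g_i(y)}{|Y|}.
\]
We use the same letters for their marginals and conditionals.

\emph{The POMDP.}
The states are $(l,i)$ for $l\in[0:L-1]$, and $(L,i,\sigma)$, where $i\in[0:d]$ and $\sigma\in\{0,1\}$.
We call the first coordinate the position and $i$ the token.
At each step the position increases by one modulo $L+1$, whatever the action.
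On entering position $0$, a new token is drawn from $P(i)$, and otherwise the token is kept.
On entering position $L$, the bit $\sigma$ is drawn from $Q_i(\sigma)$.

An observation is a pair $(x,y)\in X\times Y$, whose components are independent given the state.
Both are uniform, with two exceptions: state $(0,i)$ draws $x$ from $P(x\mid i)$, and state $(L,i,\sigma)$ draws $y$ from $Q_i(y\mid\sigma)$.

Fix $x^\circ\in X$.
The initial position is uniform.
The initial token is drawn from $P(i)$ at position $0$ and from $p(\cdot\mid x^\circ)$ elsewhere, and at position $L$ the bit is drawn from $Q_i(\sigma)$.
The actions are the $c$ values of $f$.
The reward is $2a\sigma-a^2$ in state $(L,i,\sigma)$ and zero elsewhere.
Set $\gamma=1-1/(4L)$.

\emph{The classes.}
By Bayes' rule, the same joint law of states and observations arises as follows.
Draw independent uniform pairs $(x_t,y_t)$ for $t\ge1$ and an independent uniform initial position, and set $x_t=x^\circ$ for $t\le0$.
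A token that is at position $0$ at time $t$ is drawn from $p(\cdot\mid x_t)$, where an initial token at a later position counts as drawn at a time $t\le0$.
At position $L$ and time $t$, set $\sigma=1$ with probability $g_i(y_t)$.

The position is thus independent of the observations.
Given a history $h$ of length $t$ and position $L$, the probability of $\sigma=1$ is $f_t:=f(x_{t-L},y_t)$.
Therefore
\begin{equation}\label{eq:score}
R_\sH(h,a)=\frac{2af_t-a^2}{L+1}=\frac{f_t^2-(a-f_t)^2}{L+1}.
\end{equation}
Because $f$ is balanced and $y_{t+1}$ is uniform, $f_{t+1}$ has the same distribution after every history and action.
So equality of $f_t$ is a bisimulation.
Distinct values of $f_t$ give distinct rewards, and all $c$ values occur at $t=1$.
This proves the first two claims.

\emph{The memory.}
Consider a $\kappa$-FSC with $\kappa\le(|X|/4)^L$.
Let $N$ be its node after $L$ steps, and let $e_j=\Pr[a_{L+j}\ne f_{L+j}]$ for $j\in[1:L]$.
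We can estimate $x_j$ from $N$ and fresh randomness.
For each $y\in Y$, run the FSC from $N$ on $j$ fresh uniform observations, with the last query replaced by $y$, and record its last action.
By a union bound, the recorded vector differs from the row $f(x_j,\cdot)$ with probability at most $|Y|e_j$.
The rows are distinct, so Fano's inequality gives
\[
L\log|X|-\log\kappa\le\Ent(x_1,\dots,x_L\mid N)\le\sum_{j=1}^L\big(1+|Y|e_j\log|X|\big).
\]
The left side is at least $2L$, and hence $\sum_je_j\ge L/(|Y|\log|X|)$.

By \eqref{eq:score}, every policy satisfies
\[
(L+1)\big(\rho^*-\rho(\pi)\big)=\sum_{t\ge1}\gamma^{t-1}\,\E(a_t-f_t)^2 .
\]
For the behavior policy, this sum is at most $4L$.
Let $\Delta$ be the least gap between two values of $f$.
Since $\gamma^{2L}\ge\frac12$, the sum for the FSC is at least $\frac12\Delta^2\sum_je_j$.
The third claim follows with $\xi=\Delta^2/(8|Y|\log|X|)$.
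\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:upper}.
For the lower bounds we apply Lemma~\ref{lem:delay} to two codes.
The uniform policy is suboptimal in that lemma, so the controllers it covers are not optimal.

\emph{Few classes.}
Let $m=cu$ for an integer $u\ge1$.
Let $X$ consist of the words in $[1:c]^m$ that contain each letter $u$ times, let $Y=[1:m]$, and let $f(x,y)$ be the $y$-th letter of $x$.
This is a balanced code of rank at most $m$.
There are at most $(m+1)^c$ vectors of letter counts, and equal counts are the most frequent.
So $|X|\ge c^m/(m+1)^c$.
Using $m+1\le c(u+1)$ and $\log_c4\le2\le c$, we get
\[
\log_c\frac{|X|}4\ge m\Big(1-\frac{2+\log(u+1)}u\Big).
\]
Take $L=\lfloor n/(m+1)\rfloor-2$, so that there are at most $n$ states and $mL\ge n(1-1/u-3cu/n)$.
Whenever the right side below is positive, we have $L\ge1$ and
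\[
\log_c\Big(\frac{|X|}4\Big)^{L}\ge n\Big(1-\frac{3+\log(u+1)}u-\frac{3cu}n\Big).
\]
For $c=o(n)$, the choice $u=\lceil\sqrt{n/c}\,\rceil$ makes this $(1-o(1))n$.
For fixed $c$ and $\varepsilon$, a large constant $u$ makes it at least $(1-\varepsilon)n$ for all large $n$.
In that case the code, and with it $A$, $Z$, and $\xi$, does not depend on $n$.

\emph{Any number of classes.}
The bound is trivial for $n\le64$, so let $n>64$ and $r=\lceil\sqrt n\,\rceil$.
Take $X=\mathbb Z_{2c}^{\,r}$, $Y=[1:r]\times\mathbb Z_{2c}$, and
\[
f\big(x,(j,y)\big)=\cos\frac{\pi\,(x_j-y+\frac12)}c .
\]
The addition formula for the cosine shows that the rank is at most $2r$.
For fixed $x$ and $j$, each of the $c$ values $\cos(\pi(i+\frac12)/c)$ with $i\in[0:c-1]$ occurs twice.
The largest occurs exactly at $y\in\{x_j,x_j+1\}$, which determines $x_j$.
So $f$ is a balanced code with $c$ values, and $|X|/4\ge c^r$.
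With $L=\lfloor n/(2r+1)\rfloor-2$ there are at most $n$ states, and
\[
rL\ge\frac n2-\frac n{4r}-3r\ge\frac n2-4\sqrt n>0 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:alarm}}\label{app:alarm}

\paragraph{The POMDP.}
Let $p=1/(3L)$.
The states are \emph{idle}, \emph{dead}, the pairs $(l,u)$ with level $l\in[1:L]$, and the triples $(0,u,x)$ at level $0$, where $u,x\in\{0,1\}$.
These are $2L+6$ states.

The process runs in rounds, the first of which starts at time one.
A round starts at level $l\in[0:L]$ with probability $p(1-p)^l$, and otherwise in \emph{idle}.
From \emph{idle}, it moves to level $L$ with probability $p$ and otherwise stays.
Positive levels decrease by one at each step.
The bit $u$ is drawn uniformly on entering level $L$, is set to zero if the round starts below $L$, and is then kept for the round.
The bit $x$ is drawn uniformly on entering level $0$.
In state $(0,u,x)$, the action $u\oplus x$ starts a new round, and the other action leads to the absorbing state \emph{dead}.
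Elsewhere, actions have no effect.
The reward is zero in \emph{dead} and one in all other states.

The state \emph{dead} emits its own symbol, and $(0,u,x)$ emits $(\text{alarm},x)$.
The state $(L,u)$ emits $(\text{quiet},u)$.
All other states emit $(\text{quiet},x')$ for a fresh uniform bit $x'$.

\paragraph{The classes.}
A round has length $t$ with probability $p(1-p)^{t-1}$, for every $t\ge1$.
Given its length, its emitted bits $x_1,\dots,x_t$ are independent and uniform.
So while the process lives, each step is an alarm with probability $p$ and carries a uniform bit, independently of the past.
At an alarm in step $t$ of a round, the correct action is $x_{t-L}\oplus x_t$ if $t>L$, and $x_t$ otherwise.

Group the histories into \emph{quiet}, \emph{alarm with correct action $0$}, \emph{alarm with correct action $1$}, and \emph{dead}.
After a quiet step or a correct repair, the first three groups follow with probabilities $1-p$, $p/2$, and $p/2$.
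In all other cases \emph{dead} follows.
So the grouping is a bisimulation.
Its groups differ in their reward or in the actions that lead to \emph{dead}, and hence they are the classes.
Each contains a history of length at most two.

An FSC that stores the last $L$ bits of the current round, or all of them if there are fewer, never errs.
It has $2^{L+1}-1$ nodes, which proves the first claim.

\paragraph{The lower bound.}
Let $\pi$ play uniformly outside a set $B$ of $m$ nodes.
Condition on the past at the start of a round.
Run $\pi$ from its current node on quiet observations with uniform bits $x_1,x_2,\dots$, and let $N_t$ be its node before step $t$.
Let $e_t$ be the probability of a wrong repair, given that the round has length $t$.
Then $\Pr[N_t\notin B]\le2e_t$.

Set $E=\sum_{t=L+1}^{3L}e_t$, and choose $t\in[L+1:2L]$ with $e_t\le E/L$.
Let $N'$ equal $N_t$ if $N_t\in B$, and a dummy symbol otherwise.
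For $j\in[0:L-1]$, we guess $x_{t-L+j}$ from $N'$ as follows.
If $N'$ is a node, run $\pi$ from it on $j$ quiet observations and one alarm, all with fresh bits.
Output the last action plus the last bit, modulo two.
If $N'$ is the dummy symbol, output zero.

This guess errs with probability at most $e_{t+j}+2e_t$.
The average $\bar e$ of the $L$ error probabilities is therefore at most $3E/L$.
Fano's inequality and the concavity of $\Ent_2$ give
\[
L-\log(m+1)\le\Ent(x_{t-L},\dots,x_{t-1}\mid N')\le L\,\Ent_2(\bar e).
\]
Hence $\bar e\ge\alpha$ and $E\ge\alpha L/3$.

Each round length up to $3L$ has probability at least $p(1-p)^{3L-1}\ge p/\mathrm e$.
So the round is fatal with probability at least $pE/\mathrm e\ge\alpha/(9\mathrm e)$, whatever the past.
The expected number of rounds is thus at most $9\mathrm e/\alpha$.
The length of a round has mean $3L$ and is independent of whether that round is reached.
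The performance is at most the expected lifetime, which is at most $27\mathrm eL/\alpha<74L/\alpha$.
\qed

\section{Proof of Proposition~\ref{prop:unsafe}}\label{app:unsafe}

The states are $s_0,s_1,s_2$, and $s_0$ is initial.
States $s_0$ and $s_1$ emit $z_0$, and $s_2$ emits $z_1$.
The actions are $-1,0,1$, with $R(s,a)=a$.
Action $1$ leads from $s_0$ to $s_1$ and from $s_1$ to $s_2$.
The other actions lead from both $s_0$ and $s_1$ to $s_0$, and $s_2$ is absorbing.
As the reward depends only on the action, all histories are bisimilar.

Let $p=(1-\gamma)/5$.
On $z_0$, the behavior policy plays $1$ with probability $p$ and $0$ otherwise.
On $z_1$, it plays $-1$.
It is in $s_2$ at time $t$ with probability at most $(t-1)p^2$, so
\[
\rho(\pib)\ge-p^2\sum_{t\ge1}(t-1)\gamma^{t-1}\ge-1 .
\]

With probability tending to one, each of the pairs $(z_0,0)$, $(z_0,1)$, and $(z_1,-1)$ occurs more than $\Nmin$ times.
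No other pair occurs, so the others keep probability zero under $\pii$.
In $\tilde M$, the rewards of these three pairs are exact, and $(z_0,0)$ and $(z_1,-1)$ are self-loops.
Let $\tilde p$ be the estimated probability of moving from $(z_0,1)$ to $z_1$.

Write $\mu_t$ for the state distribution under $\pib$ at time $t$.
We have $\mu_{t+1}(s_1)=p\mu_t(s_0)$ and $\mu_{t+1}(s_0)\ge(1-p)\mu_t(s_0)$.
So at every time, the probability of $s_1$ given $z_0$ is at most $p$.
By the law of large numbers, $\tilde p\le2p$ with probability tending to one.
On this event, the values of every admissible policy in $\tilde M$ satisfy
\[
\tilde Q(z_0,1)-\tilde Q(z_0,0)=1-\gamma\tilde p\,\big(\tilde V(z_0)-\tilde V(z_1)\big)\ge1-\frac{4p}{1-\gamma}>0 .
\]
Hence $\pii$ plays $1$ on $z_0$ and $-1$ on $z_1$.
Its true performance is $1+\gamma-\gamma^2/(1-\gamma)\le4-1/(1-\gamma)$.
\qed

\section{Proof of Theorem~\ref{thm:metric}}\label{app:metric}

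\paragraph{The POMDP.}
Set
\[
\omega=\frac{\varepsilon}{8\kappa},\qquad p=\frac{\varepsilon\omega^2}{16},\qquad \gamma=1-\frac{\varepsilon p}4,\qquad J=\lceil1/\varepsilon\rceil .
\]
The actions are $\pm1$.
For $\theta,y\in\{\pm1\}$, the nine states are as follows.
States of different kinds use disjoint observation symbols.
\begin{itemize}
\item $\mathrm{listen}_\theta$ emits a random sign with mean $\omega\theta$ and has reward zero.
Under either action, it moves with probability $p$ to $\mathrm{door}_{\theta,y}$ for a uniform $y$, and otherwise stays.
\item $\mathrm{door}_{\theta,y}$ emits $y$, has reward $a\theta y$, and moves to $\mathrm{end}$.
\item $\mathrm{hint}_\theta$ emits $j\in[-J:J]$ with probability $(1+\theta j/J)/(2J+1)$, has reward $a\theta$, and moves to $\mathrm{end}$.
\item $\mathrm{end}$ is absorbing, emits one symbol, and has reward zero.
\end{itemize}
Initially $\theta$ is uniform, and the state is $\mathrm{hint}_\theta$ with probability $\varepsilon/4$ and $\mathrm{listen}_\theta$ otherwise.
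At most one reward is nonzero, and the uniform policy has performance zero.

\paragraph{Distances.}
All histories in $\mathrm{end}$ are at distance zero from one another, and one of them has length two.
A door or hint history $h$ has rewards $a\,u(h)$ for some $u(h)\in[-1,1]$.
Two such histories are at distance $|u(h)-u(h')|$.
The hint $j$ is a history of length one with $u=j/J$, so every door history is within $\varepsilon$ of a hint.

For a listening history $h$, let $\phi(h)$ be the conditional expectation of $1-|u|$ at the eventual door history.
This is twice the least probability of error in guessing $\theta$ at the door.
The number of further signals is $i\ge0$ with probability $p(1-p)^i$.
By Hoeffding's inequality, their majority is wrong or tied with probability at most $\exp(-i\omega^2/2)$, for either $\theta$.
Hence
\[
\phi(h)\le\frac{2p}{1-\exp(-\omega^2/2)}\le\frac{8p}{\omega^2}=\frac\varepsilon2 .
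\]

We show by induction that $D_j(h,h')\le\phi(h)+\phi(h')$ for all listening histories $h,h'$.
Couple their successors so that both continue or both reach a door.
If they continue, apply the induction hypothesis.
If they reach a door, couple the uniform labels $y,y'$ so that the resulting values $u,u'$ have the same sign.
Then $|u-u'|\le(1-|u|)+(1-|u'|)$.
Taking expectations completes the induction.
So every listening history is within $\varepsilon$ of a listening history of length one, and the first claim holds.

\paragraph{Performance.}
Suppose the process starts by listening, and let $\tau\ge1$ be the number of listening steps.
Then $\E[1-\gamma^\tau]\le(1-\gamma)/p=\varepsilon/4$.
Playing the sign of $u$ therefore gives
\[
\rho^*\ge\Big(1-\frac\varepsilon4\Big)\Big(1-\frac\varepsilon2-\frac\varepsilon4\Big)\ge1-\varepsilon .
\]

Now fix a $\kappa$-FSC, and let $P_\theta$ be the transition matrix of its nodes in state $\mathrm{listen}_\theta$.
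Its node at the door has law
\[
\nu_\theta=\sum_{t\ge1}p(1-p)^{t-1}P_\theta^t(q^0,\cdot).
\]
This law is stationary for the matrix $Q_\theta(q,\cdot)=(1-p)P_\theta(q,\cdot)+pP_\theta(q^0,\cdot)$.
The matrices $Q_+$ and $Q_-$ have the same support and a single recurrent class.
Each entry of one is at least $(1-\omega)/(1+\omega)\ge1-2\omega$ times the corresponding entry of the other.

The Markov chain tree theorem \citep{leighton} states that in an irreducible finite chain, the stationary probability of $q$ is proportional to the sum, over spanning trees directed toward $q$, of the product of their transition probabilities.
We apply it to the recurrent class, where each tree has fewer than $\kappa$ edges.
This gives $\nu_-\ge(1-2\omega)^{2\kappa}\nu_+$ entrywise.
The total variation distance between $\nu_+$ and $\nu_-$ is thus at most $4\kappa\omega=\varepsilon/2$.

The action at the door depends only on the node, the independent label $y$, and fresh randomness.
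So the undiscounted expected reward $\E[a\theta y]$ is at most $\varepsilon/2$.
Discounting changes it by at most $\varepsilon/4$, and the hint branch contributes at most $\varepsilon/4$.
The performance of the FSC is therefore at most $\varepsilon$.
\qed

\end{document}
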